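# How Long a Single Qubit Can Rein in Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an ancilla of fixed dimension, for instance one qubit, coupled by an arbitrary deterministic unitary to a Haar-random Floquet environment. Let $U$ be the Floquet operator, $D\to\infty$ its dimension, and $\gamma_m$ the mixing gap of the quantum channel induced on the ancilla. Along any sequence of times $t\to\infty$, we prove that $U^t$ is asymptotically a Haar unitary free from all bounded deterministic observables if and only if $\gamma_m\min(t,D)\to\infty$. This concerns the large-$D$ limits of correlation functions of every order, with no time average and no upper bound on $t$. We also prove that sine-process level statistics and mean-square eigenstate thermalization are each equivalent to a weaker condition: the nontrivial eigenvalues of the channel lie at distance $\gg1/D$ from one.

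---

Free probability gives the joint statistics of observables that are rotated against each other by a Haar unitary [1]. Chaotic dynamics is expected to produce such a rotation at late times [2]. However, the evolution operator of a structured system is far from Haar distributed, and taking its powers adds no randomness.

Altland, Divi, Micklitz and Rezaei [3] tested this expectation on one qubit with a weak Gaussian coupling to a Haar-random environment. Using field theory and numerics, they found a correction to the free two-point function, of size $1/(D^2\gamma)$, which outlives the relaxation time $1/\gamma$. Their analysis requires the rate $\gamma$ to exceed the level spacing, and leaves higher correlation functions open. Behind it stands a more basic question: for which couplings, and at which times, is the system free at all?

Rigorous dynamical freeness is known for Wigner Hamiltonians [4], with error bounds that grow in time and do not reach the Heisenberg time. A chaos transition is known for weakly coupled *independent* Wigner blocks, with its threshold located up to small powers of the dimension [5]. Bulk universality has been proved for fixed noncomposite polynomials in Wigner matrices, outside finitely many energies [6]. Partial thermalization of a very weakly coupled spin was studied at a physical level of rigor in Ref. [7].

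In this Letter we answer the question for every coupling and every diverging sequence of times. The same random matrix acts in all ancilla sectors, the coupling need not be random or weak, and the thresholds are exact, without logarithmic losses. Full proofs are in the Supplemental Material.

*Model:—* Fix $q\ge2$. On $\mathbb C^N\otimes\mathbb C^q$, of dimension $D=qN$, let

$$U=(U_0\otimes1)\,V,\qquad A(t)=U^{-t}AU^t. \tag{1}$$

Here $U_0$ is Haar distributed on $\mathrm U(N)$, and $V=V_N$ is any deterministic unitary. The opposite ordering, used in Ref. [3], is conjugate to (1) by $V$. Limits are taken as $N\to\infty$. An *observable* is a deterministic sequence of matrices with $\|A\|\le1$. We write $\langle A\rangle=D^{-1}\operatorname{tr}A$. The eigenphases of $U$ are $\theta_j$, and $A_{jk}$ denotes matrix elements in an eigenbasis.

Identify $a\in M_q(\mathbb C)$ with $1\otimes a$, and let $\mathcal E=N^{-1}\operatorname{tr}_N$ be the normalized trace over the environment. The ancilla channel

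$$\Phi(a)=\mathcal E(V^*aV) \tag{2}$$

fixes the identity, with eigenvalue $\lambda_0=1$. Let $\lambda_1,\dots,\lambda_{q^2-1}$ be its eigenvalues on traceless matrices. The *ergodic gap* and the *mixing gap* are

$$\gamma_e=\min_{\alpha\ge1}|1-\lambda_\alpha|,\qquad \gamma_m=\min_{\alpha\ge1}\,(1-|\lambda_\alpha|)\le\gamma_e .$$

*Level statistics:—* Let $\mathcal X$ be the configuration of the points $x_j=D\theta_j/2$, continued periodically. Its intensity is $1/\pi$. The sine process is the determinantal process with kernel $\sin(x-y)/\pi(x-y)$.

**Theorem 1.** *For fixed $q$ and any couplings $V_N$, the following are equivalent.*

*(i) $\gamma_eD\to\infty$.*

*(ii) For every traceless observable $A$ and every fixed $L>0$,*

$$\frac1D\,\mathbb E\sum_{j,k:\ |\theta_j-\theta_k|\le L/D}|A_{jk}|^2\to0 .$$

*(iii) $\mathcal X$ converges in law to the sine process.*

*More generally, suppose that along a subsequence exactly $\kappa$ of the $q^2$ numbers $D|1-\lambda_\alpha|$ stay bounded and the others diverge. Then every limit in law $\mathcal X_\infty$ along it satisfies*

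$$\lim_{y\to\infty}\operatorname{Var}\sum_{x\in\mathcal X_\infty}\frac{y^2}{x^2+y^2}=\frac\kappa8 . \tag{3}$$

Condition (ii) is eigenstate thermalization in mean square, for diagonal and near-diagonal elements. Equation (3) says that the limiting spectrum counts the modes that stay nearly stationary up to the Heisenberg time $t\sim D$. The sine process has $\kappa=1$.

*Correlation functions:—* Given integers $t=t_N$, a *word of length* $r\ge1$ is a product

$$\mathcal W=U^{m_0t}A_1U^{m_1t}A_2\cdots U^{m_{r-1}t}A_r . \tag{4}$$

The $A_i$ are traceless observables, and the $m_i$ are fixed integers with $m_1,\dots,m_{r-1}\ne0$. We call $U^t$ *free* if $\mathbb E|\langle\mathcal W\rangle|\to0$ for every word.

The words $A^*U^{mt}A$, with $A$ a traceless unitary, give $\langle U^{mt}\rangle\to0$. The definition therefore says that $U^t$ is asymptotically a Haar unitary, free from all observables. In particular, all out-of-time-order correlators $\langle(AB(t))^k\rangle$ approach their free values in probability.

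**Theorem 2.** *For fixed $q$, any couplings $V_N$ and any integers $t_N\to\infty$,*

$$U^t\ \text{is free}\quad\Longleftrightarrow\quad\gamma_m\min(t,D)\to\infty . \tag{5}$$

*If $\gamma_mD$ stays bounded, there are a bounded sequence of ancilla operators $a$ and a fixed integer $r$ such that $a(t_1),\dots,a(t_r)$ are not asymptotically $*$-free for any deterministic choice of times.*

The Heisenberg time is thus a deadline. If the ancilla relaxes well before it, freeness sets in after the relaxation time and holds along every later sequence of times. Otherwise no waiting time is long enough.

The proof has two main ideas. First, we reveal $U_0$ one rank-one piece at a time. The resolvent becomes a martingale, which gives estimates at the scale of one level spacing, uniformly in $V$. Second, we integrate by parts along a perturbation of $U_0$, paired with a frequency-filtered copy of itself. For $t=O(D)$ this imitates a random rotation of neighbouring eigenvectors. For $t\gg D$ it imitates independent shifts of the phases $t\theta_j$.

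*The single qubit:—* In Ref. [3], $V=\exp[-i(W\otimes\sigma^++W^*\otimes\sigma^-)]$, where $W$ has independent complex Gaussian entries of variance $g^2/2N$. Condition on $W$. Almost surely, expansion of the exponential gives, in the Pauli basis,

$$\Phi=1-\tfrac{g^2}{2}\operatorname{diag}(1,1,2)+O(g^3)+o(g^2)+O(g\log N/N).$$

Let $g=g_N$ lie below a small constant. Then $U^t$, for $t\to\infty$, is free exactly when $g^2\min(t,D)\to\infty$. Sine statistics hold exactly when $g^2D\to\infty$. If $g^2D$ is bounded, then $\kappa=4$.

For other couplings the two theorems separate. Take $V=1\otimes\sigma^++Y\otimes\sigma^-$, with $Y$ a traceless unitary. The nontrivial eigenvalues of $\Phi$ are $-1,0,0$. This system has sine statistics and thermal eigenstates, but is never free.

*Summary and Discussion:—* Level statistics, thermalization and freeness are all decided by the spectrum of one $q^2\times q^2$ matrix. The first two require a gap at the point one, and freeness requires a gap along the whole unit circle.

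The results concern fixed $q$, a Haar environment and the leading order in $D$. They are consistent with the finite-size corrections of Ref. [3], which we do not compute. Nor do we identify the limiting point processes with $\kappa>1$ beyond Eq. (3).

---

# Supplemental Material

## I. Notation and quoted results

Besides the operator and Hilbert–Schmidt norms, we use $\|A\|_2=\langle A^*A\rangle^{1/2}$ and $\|A\|_1=\langle|A|\rangle$. The channel $\Phi$ is a contraction for $\|\cdot\|_2$. Let $\sigma_0=1,\sigma_1,\dots$ be a Hermitian orthonormal basis of $M_q$, so that $\mathcal EM=\sum_\alpha\sigma_\alpha\langle\sigma_\alpha M\rangle$.

We write $Y\lesssim y$ if $(\mathbb E|Y|^p)^{1/p}\le C_{p,q}\,y$ for every $p$, uniformly in $N$ and $V$. Angles are taken modulo $2\pi$. For an arc $I$, $\chi_I$ is the spectral projection of $U$ and $n_I=\operatorname{tr}\chi_I$. *Phase invariance* means that $e^{i\theta}U$ has the law of $U$.

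**Davies–Simon [8].** If $Q$ is a $d\times d$ contraction and $|\zeta|=1$, then
$$\|(\zeta-Q)^{-1}\|\le\frac{\cot(\pi/4d)}{\operatorname{dist}(\zeta,\operatorname{spec}Q)}.$$

**Bourgade–Huang [9, Theorem 1.9, $\beta=2$].** Let $s=s_N$ be random Nevanlinna functions with finite moments, whose representing measures are point configurations. Suppose that for every $r\ge0$, locally uniformly in $w,w_1,\dots,w_r\in\mathbb C\setminus\mathbb R$,

$$\mathbb E\Big[(s(w)^2+1)\prod_is(w_i)+\sum_i\partial_{w_i}\frac{s(w)-s(w_i)}{w-w_i}\prod_{l\ne i}s(w_l)\Big]\to0. \tag{S1}$$

Then the configurations converge in law, in the vague topology, to the sine process.

## II. The resolvent martingale

For $|z|<1$ put $G=(1-zU)^{-1}$ and $P=G+G^*-1=(1-|z|^2)GG^*$. In this section a prime denotes evaluation at a second point $z'$.

**Proposition 3.** *Let $|z|=|z'|=1-\eta$ with $0<\eta\le\frac12$. For every observable $A$,*

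$$\langle A(G-1)\rangle\lesssim(D\eta)^{-2/3}+(D\eta)^{-1}. \tag{S2}$$

*Suppose also that $\eta\ge1/2D$, that $\xi$ is deterministic with $\mathcal E\xi=0$, and that $a\in M_q$ has $\|a\|\le1$. Then*

$$\operatorname{tr}(\xi^*P\xi P')\lesssim\|\xi\|_{\rm HS}^2, \tag{S3}$$

$$|\mathbb E\langle aG^*\xi G'\rangle|\le C\|\xi\|_{\rm HS}\,\frac{\log(2+D\eta)}{D\eta}. \tag{S4}$$

Successive Schur complements of Haar unitaries are a classical device [10]. We apply them in the presence of $V$.

### A. One step

Write $U_0=\sum_{m=1}^Nv_mu_m^*$ with two independent Haar orthonormal bases. Regard $u_m,v_m$ also as isometries $\mathbb C^q\to\mathbb C^N\otimes\mathbb C^q$. Let $\mathbb E_n$ be the expectation conditional on the vectors with $m>n$. Define

$$Q_n=z\sum_{m>n}v_mu_m^*V,\qquad G_n=(1-Q_n)^{-1},\qquad P_n=G_n+G_n^*-1 .$$

Thus $G_N=1$ and $G_0=G$. At step $n$, the following matrices are known:

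$$\Pi=\sum_{m\le n}v_mv_m^*,\quad\tilde\Pi=\sum_{m\le n}u_mu_m^*,\quad\Psi=G_n\Pi,\quad\Xi=z\tilde\Pi VG_n,\quad S=\Xi\Pi .$$

The identities $P_n=G_n(1-Q_nQ_n^*)G_n^*=G_n^*(1-Q_n^*Q_n)G_n$ give

$$\Psi\Psi^*,\quad\Xi^*\Xi,\quad(1-|z|^2)G_nG_n^*\ \le\ P_n\ \le\ 2/\eta . \tag{S5}$$

The matrix $S$ is a contraction. Indeed, for $x$ in the range of $\Pi$, the sum $G_nx=x+Q_nG_nx$ is orthogonal, whence $|Sx|^2=|x|^2-(1-|z|^2)|G_nx|^2$.

With $u=u_n$ and $v=v_n$, Woodbury's formula reads

$$\Delta:=G_{n-1}-G_n=\Psi vKu^*\Xi,\qquad K=(1-u^*Sv)^{-1}.$$

Averaging over the phase of $v$ shows that $\mathbb E_n[vKu^*]=0$. So $G_n$ is a martingale as $n$ decreases.

Fix a large integer $p$. Write $O_n(y)$ for a quantity whose conditional $L^p$ norm is at most $Cy$ whenever $n\ge n_0$. Here $n_0=n_0(p,q)$ is large enough for the finitely many uses of Hölder's inequality below.

Conditionally, $u$ and $v$ are independent uniform unit vectors in spaces of dimension $n$. For a matrix $H$ known at step $n$, the standard moment bounds for quadratic forms on spheres give

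$$u^*Hv=O_n\Big(\frac{\|H\|_{\rm HS}}n\Big),\qquad v^*Hv=\frac1n\operatorname{tr}_N(\Pi H\Pi)+O_n\Big(\frac{\|H\|_{\rm HS}}n\Big), \tag{S6}$$

and likewise for $u^*Hu$.

Given $v$, the range of $Sv$ lies in $\mathcal L\otimes\mathbb C^q$ for a subspace $\mathcal L$ of dimension $q^2$. Hence $1-\|u^*Sv\|^2$ dominates a $\mathrm{Beta}(n-q^2,q^2)$ variable. Its negative moment of order $p$ is at most $2^p$ for $n\ge2q^2+p$. Together with (S6) and $\|S\|_{\rm HS}^2\le nq$, this gives

$$K=1+O_n(n^{-1/2}).$$

Finally, suppose that an adapted process $Y_n\ge0$ satisfies

$$Y_{n-1}-Y_n=O_n(Y_n/n),\qquad\mathbb E_n(Y_{n-1}-Y_n)\le CY_n\,n^{-3/2}. \tag{S7}$$

The binomial theorem gives $\mathbb E_nY_{n-1}^p\le(1+Cn^{-3/2})Y_n^p$. The product of these factors converges, so $\mathbb EY_n^p\le CY_N^p$ for $n\ge n_0$.

### B. One resolvent

The martingale $\operatorname{tr}P_n$ obeys (S7), because $\|\Xi\Psi\|_{\rm HS}\le\operatorname{tr}P_n$. Its $L^p$ norm is therefore $O(D)$ for $n\ge n_0$.

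Next, $\operatorname{tr}A\Delta=\operatorname{tr}(Ku^*\Xi A\Psi v)$, and $\|\Xi A\Psi\|^2_{\rm HS}\le2\eta^{-1}\operatorname{tr}P_n$. By (S6) and Burkholder's inequality, $\langle A(G_n-1)\rangle$ has $L^p$ norm $O((nD\eta)^{-1/2})$.

The remainder $G-G_n$ has rank at most $nq$ and norm at most $2/\eta$, so it contributes $O(n/D\eta)$. Choosing $n=\min\{N,\,n_0+\lceil(D\eta)^{1/3}\rceil\}$ proves (S2).

### C. Two resolvents

The bounds (S3) and (S4) are trivial for $N\le n_0$. Otherwise put

$$h_n=\operatorname{tr}(\xi^*P_n\xi P_n'),\quad M=\Psi^*\xi\Psi',\quad b_n=\operatorname{tr}_NM,\quad Y_n=h_n+\operatorname{tr}_q(b_n^*b_n).$$

Since $\mathcal E\xi=0$, we have $Y_N=\|\xi\|^2_{\rm HS}$. We verify (S7).

By (S5), each of $\Psi$ and $\Xi^*$ equals $P_n^{1/2}$ times a contraction. So $M$, $\Xi\xi\Psi'$, $\Psi^*\xi\Xi'^*$ and $\Xi\xi\Xi'^*$ have Hilbert–Schmidt norm at most $\sqrt{h_n}$. In particular, $v^*Mv=O_n(\sqrt{Y_n}/n)$.

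The terms of $h_{n-1}-h_n$ that are linear in the increments have conditional mean zero. They are $O_n(h_n/n)$, since for example $\|\Xi\xi P_n'\xi^*\Psi\|_{\rm HS}\le h_n$. The quadratic terms are the following two and their conjugates:

$$\operatorname{tr}(\xi^*\Delta\xi\Delta')=\operatorname{tr}\big[K(u^*\Xi\xi\Psi'v)K'(u^*\Xi'\xi^*\Psi v)\big]=O_n(Y_n\,n^{-2}),$$

$$\operatorname{tr}(\xi^*\Delta^*\xi\Delta')=\operatorname{tr}\big[K^*(v^*Mv)K'(u^*\Xi'\xi^*\Xi^*u)\big]=O_n(Y_n\,n^{-3/2}).$$

In the second line, the last factor is $O_n(\sqrt{h_n/n})$ by (S6).

At the next step $\Psi$ becomes $\Psi(1+vKu^*S)(\Pi-vv^*)$, and $(1+vKu^*S)v=vK$. Therefore

$$\begin{aligned}b_{n-1}-b_n={}&\operatorname{tr}_N(MvK'u^*S')+\operatorname{tr}_N(S^*uK^*v^*M)\\&+\operatorname{tr}_N\big(S^*uK^*(v^*Mv)K'u^*S'\big)-K^*(v^*Mv)K'.\end{aligned}$$

The entries of the first term are $\operatorname{tr}(K'u^*S'eMv)$, with $e$ a matrix unit of $M_q$. So the first two terms are centred and $O_n(\sqrt{Y_n}/n)$. The last two are also $O_n(\sqrt{Y_n}/n)$, since the partial trace contracts the trace norm. Replacing $K,K'$ by $1$ in them gives

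$$\mathbb E_n(b_{n-1}-b_n)=\frac{\mathcal Tb_n-b_n}n+O\big(\sqrt{Y_n}\,n^{-3/2}\big),\qquad\mathcal Tb=\frac1n\operatorname{tr}_N(S^*bS').$$

The map $\mathcal T$ is a Hilbert–Schmidt contraction on $M_q$, because

$$|\operatorname{tr}_q(c^*\mathcal Tb)|\le n^{-1}\|Sc\|_{\rm HS}\|bS'\|_{\rm HS}\le(\operatorname{tr}_qc^*c)^{1/2}(\operatorname{tr}_qb^*b)^{1/2}.$$

Thus the only drift of order $1/n$ has nonpositive real inner product with $b_n$. This proves (S7).

To pass from $n=n_0$ to $n=0$, use $G=G_n(1+z\Pi UG)$. With (S5), it gives

$$P\le2(1-|z|^2)G_nG_n^*+2G_n\Pi P\Pi G_n^*\le2(1+\operatorname{tr}\Pi P)\,P_n .$$

The basis $(v_m)$ is independent of $U_0$, so (S2) implies $\operatorname{tr}\Pi P\lesssim n_0$. Hölder's inequality now gives (S3).

For (S4), put $d_n=\operatorname{tr}(aG_n^*\xi G_n')$. Then $d_N=0$ and

$$\mathbb E(d_{n-1}-d_n)=\mathbb E\operatorname{tr}\big[K^*(v^*Mv)K'(u^*\Xi'a\Xi^*u)\big].$$

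By (S5) and the bound on $\operatorname{tr}P_n$, the last factor has $L^p$ norm $O(\min(1/\eta,D/n))$. Summing over $n>n_0$ gives

$$|\mathbb Ed_{n_0}|\le C\|\xi\|_{\rm HS}\,\eta^{-1}\log(2+D\eta).$$

Finally, $G^*\xi G'-G_{n_0}^*\xi G_{n_0}'$ has rank at most $2qn_0$ and Hilbert–Schmidt norm at most $(\sqrt{h_0}+\sqrt{h_{n_0}})/\eta$. This proves (S4). ∎

## III. Matrix elements

We use an operator form of Gordin's coboundary decomposition [11]. Suppose that $a=(1-\zeta\Phi)x$, with $x\in M_q$ and $|\zeta|\le1$. Put $\xi=x(1)-\Phi x$. Since $x(1)=V^*xV$, this matrix is deterministic, and

$$a=x-\zeta x(1)+\zeta\xi,\qquad\mathcal E\xi=0,\qquad\|\xi\|_2^2\le2\|a\|_2\|x\|_2 . \tag{S8}$$

The last bound follows from $\|\xi\|_2^2=\|x\|_2^2-\|\Phi x\|_2^2\le\|x\|_2^2-\|x-a\|_2^2$.

**Lemma 4.** *Let $a,b\in M_q$ with $\|a\|_2,\|b\|_2\le1$. If $|\zeta|=1-\eta$ and $1/D\le\eta\le\frac12$, then*

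$$\eta\,\Big|\sum_{l\ge0}\zeta^l\,\mathbb E\langle b\,a(l)\rangle-\langle b\,(1-\zeta\Phi)^{-1}a\rangle\Big|\le C(D\eta)^{-1/3}.$$

*Proof.* By (S8), $\sum_l\zeta^la(l)=x+\zeta\sum_l\zeta^l\xi(l)$, and $\|\xi\|_{\rm HS}^2\le2D/\eta$. Write $\zeta=\bar zz'$ with $|z|=|z'|$. Phase invariance gives $\sum_l\zeta^l\,\mathbb E\xi(l)=\mathbb E\,G^*\xi G'$. Now apply (S4). ∎

**Lemma 5.** *Let $I,J$ be arcs of length $\ell\ge1/D$, with centres $\theta_I$ and $\theta_I+\omega$. For every traceless observable $A$,*

$$n_I\lesssim D\ell,\qquad\|\chi_IA\chi_J\|_{\rm HS}^2\lesssim\frac{D\ell^2}{\min_{\alpha\ge1}|e^{i\omega}-\lambda_\alpha|}. \tag{S9}$$

*If the circle is divided into $T\le D$ equal arcs and $\delta=1/(\gamma_mT)\le1$, then*

$$\mathbb E\sum_{I,J}\|\chi_IA\chi_J\|_{\rm HS}^4\le C\,\frac{D^2}T\,\delta . \tag{S10}$$

*Proof.* We have $\chi_I\le C\ell P$ at $z=(1-\min(\ell,\frac12))e^{-i\theta_I}$. Thus (S2) bounds $n_I$, and (S3) gives $\|\chi_I\xi\chi_J\|^2_{\rm HS}\lesssim D\ell^2\|\xi\|_2^2$ whenever $\mathcal E\xi=0$. This handles $A-\mathcal EA$.

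For $a=\mathcal EA$, apply (S8) on traceless matrices with $\zeta=e^{-i\omega}$. For $\theta_j\in I$ and $\theta_k\in J$, it gives $|a_{jk}|\le\ell|x_{jk}|+|\xi_{jk}|$. Hence

$$\|\chi_Ia\chi_J\|^2_{\rm HS}\lesssim D\ell^3\|x\|_2^2+D\ell^2\|x\|_2 .$$

If $\ell\|x\|_2>1$, use instead the trivial bound $n_I$. In both cases the result is $\lesssim D\ell^2\|x\|_2$, and Davies–Simon gives (S9).

For (S10), square (S9) and use $\sum_\omega|e^{i\omega}-\lambda_\alpha|^{-2}\le C(T/\gamma_m+1/\gamma_m^2)$, where $\omega$ runs over the $T$ multiples of $2\pi/T$. ∎

## IV. Level statistics: proof of Theorem 1

Implication (i)⇒(ii) follows from (S9) with $I=J$, summed over $O(D)$ overlapping arcs of length $O((1+L)/D)$.

### A. Loop equations

Let $X=X_0\otimes1$, where $X_0$ is an independent GUE matrix with entries of variance $1/N$. Then $\mathbb E_X[XMX]=\mathcal EM$. Consequently, in any orthonormal basis,

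$$\mathbb E_X[X_{jj'}X_{k'k}]=\frac1D\sum_\alpha\sigma^\alpha_{jk}\sigma^\alpha_{k'j'},\qquad\mathbb E_X|\langle XM\rangle|^2\le\frac{q^2}{D^3}\|M\|^2_{\rm HS}. \tag{S11}$$

Let $\partial$ be the derivative along $U\mapsto e^{i\varepsilon X}U$ at $\varepsilon=0$. Haar invariance gives

$$\mathbb E\,\partial F=0 \tag{S12}$$

for every $F$ that is smooth in $U$ and linear in $X$.

Let $R(w)$ be the function of $U$ with eigenvalues $D^{-1}\cot((x_j-w)/D)$. Then $s=\operatorname{tr}R$ is a Nevanlinna function with representing measure $\mathcal X$. Moreover $R=-i\mathcal G/D$, where $\mathcal G=(1+zU)/(1-zU)$ and $z=e^{-2iw/D}$. We have

$$\partial\mathcal G=\tfrac i2(\mathcal G+1)X(\mathcal G-1),\qquad\partial s=-\tfrac D2\operatorname{tr}(X\,\partial_wR).$$

Apply (S12) to $\operatorname{tr}(XR(w))\,F$, where $F$ is a polynomial in $s(w_1),\dots,s(w_r)$. The result is

$$\mathbb E\Big[\Big(1+\sum_\alpha(\operatorname{tr}\sigma_\alpha R(w))^2\Big)F+\sum_i\frac{\partial F}{\partial s(w_i)}\sum_\alpha\operatorname{tr}\big(\sigma_\alpha R(w)\sigma_\alpha\,\partial_{w_i}R(w_i)\big)\Big]=0. \tag{S13}$$

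### B. Convergence to the sine process

Assume (i). As in Ref. [6], thermalization will reduce these equations to scalar ones. Keep the spectral parameters in a compact subset of $\mathbb C\setminus\mathbb R$, and choose $|x_j|\le\pi D/2$. For fixed $y\ge1$ and large $N$, (S2) gives

$$\operatorname{tr}\sigma_\alpha R(\pm iy)\mp i\delta_{\alpha0}\lesssim y^{-2/3}. \tag{S14}$$

The eigenvalues of $R(w)-R(iy)$ are bounded by $C_y/(1+x_j^2)$. Sum (S9) over unit intervals of $x$. This shows that $s$ and its derivative have bounded moments. For $\alpha\ne0$, it gives

$$\operatorname{tr}\sigma_\alpha R(w)\lesssim y^{-2/3}+C_y(\gamma_eD)^{-1/2}.$$

The last trace in (S13) is bounded by

$$C\sum_{j,k}|\sigma^\alpha_{jk}|^2(1+|x_j|)^{-1}(1+|x_k|)^{-2}.$$

For $\alpha\ne0$, the terms with $|x_j|,|x_k|\le y$ contribute $\lesssim y^2/(\gamma_eD)$, by (S9). The others contribute $\lesssim1/y$, because the columns of $\sigma_\alpha$ have bounded norm. Letting $N\to\infty$ and then $y\to\infty$ removes all terms with $\alpha\ne0$.

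For $\alpha=0$, the cotangent addition formula gives

$$\operatorname{tr}R(w)R(w_i)=\frac1D\cot\Big(\frac{w-w_i}D\Big)\big(s(w)-s(w_i)\big)-\frac1D .$$

Hence (S13) implies (S1), and (iii) follows.

### C. Counting slow modes

Take a subsequence with $\kappa$ slow modes. The measures

$$\nu_N=\frac1D\,\mathbb E\sum_{\alpha,j,k}|\sigma^\alpha_{jk}|^2\,\delta_{x_k-x_j},$$

with differences reduced to $[-\pi D/2,\pi D/2)$, have mass $q^2$. Pass to a vague limit $\nu$.

Apply Lemma 4 with $\zeta=e^{-2y/D}$ and $a=b=\sigma_\alpha$, and sum over $\alpha$. Since $\sum_\alpha(1-\zeta)/(1-\zeta\lambda_\alpha)=\kappa+O(1/y)+o(1)$, we obtain

$$\int\frac y{y-ix}\,\nu(dx)=\kappa+O(y^{-1/3}).$$

Thus $\nu(\mathbb R)=\kappa$. Condition (ii) forces $\nu=\delta_0$, so $\kappa=1$ on every such subsequence. This proves (ii)⇒(i).

Next put $e=s(iy)-i$ and $v^2=\mathbb E|e|^2$. Use (S13) with $w=iy$ and $F=\bar e=s(-iy)+i$. By (S14), the first term is $2iv^2+O(y^{-4/3}v)$. Expanding $R$ in powers of $U$ and using phase invariance, the second term is

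$$-\frac{8i}{D^2}\sum_{l\ge1}l\,e^{-4yl/D}\sum_\alpha\mathbb E\langle\sigma_\alpha\sigma_\alpha(l)\rangle\ \longrightarrow\ -2i\int\frac{\nu(dx)}{(2y-ix)^2}.$$

It follows that $4y^2v^2\to\kappa$ when first $N\to\infty$ and then $y\to\infty$.

Phase invariance gives $\mathbb Ee=\mathbb Ee^2=0$. So the statistic $y\operatorname{Im}s(iy)=\sum_{x\in\mathcal X}y^2/(x^2+y^2)$ has variance $y^2v^2/2$. The moment bounds on $n_I$ control its tails and let this variance pass to any limit in law. This proves (3).

For the sine process, the same variance is $(1-e^{-4y})/8$. Hence (iii) forces $\kappa=1$, and so implies (i). ∎

## V. Freeness: proof of Theorem 2

### A. Necessity

Choose a traceless $a$ with $\|a\|_2=1$ and $\Phi a=(1-\gamma_m)e^{i\omega}a$. Let $\mu_N$ be the probability measure on $[-\pi,\pi)$ given by

$$\mu_N=\frac1D\,\mathbb E\sum_{j,k}|a_{jk}|^2\,\delta_{\theta_k-\theta_j-\omega}.$$

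Lemma 4, with $b=a^*$ and $\zeta=(1-\eta)e^{-i\omega}$, gives

$$\int\frac{\eta\,\mu_N(d\theta)}{1-(1-\eta)e^{i\theta}}=\frac\eta{1-(1-\eta)(1-\gamma_m)}+O((D\eta)^{-1/3}). \tag{S15}$$

If the right side of (5) fails, one of the following two cases holds along a subsequence.

*Bounded $\gamma_mD$.* Take $\eta=y/D$ with $y$ large and fixed. The right side of (S15) then has modulus at least $3/4$. The integrand has modulus at most $1$, and at most $1/4$ for $|\theta|>L/D$ if $L$ is large. Hence $\mu_N([-L/D,L/D])\ge1/2$.

By (S9), the expected number of pairs $(j,k)$ in this band is $O(D)$. Hölder's inequality gives a constant $c>0$ such that

$$D^{-1}\,\mathbb E\sum_{j,k}|a_{jk}|^{2p}\ge c^p\qquad\text{for all }p\ge1 .$$

For any times $t_i$, put $B=r^{-1/2}\sum_{i=1}^rg_i\,a(t_i)$, with independent standard complex Gaussians $g_i$. Given $U$, the entry $B_{jk}$ is Gaussian with variance $|a_{jk}|^2$. Therefore

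$$\mathbb E\langle(B^*B)^p\rangle\ge D^{-1}\,\mathbb E\sum_{j,k}|B_{jk}|^{2p}\ge p!\,c^p .$$

Suppose that the $a(t_i)$ were asymptotically $*$-free. Expand the left side by Wick's rule. Terms in which two pairs share an index contribute $O_p(1/r)$. Among the others, only noncrossing pairings survive. The upper limit is thus at most $4^p+O_p(1/r)$. Choosing first $p$ and then $r$ large gives a contradiction.

This proves the last assertion of Theorem 2. It also excludes freeness of $U^t$, which would make $a(t),a(2t),\dots,a(rt)$ asymptotically $*$-free.

*$\gamma_mD\to\infty$ and $\gamma_mt\to\Gamma<\infty$.* Here $t/D\to0$. Take $\eta=y/t$ in (S15). Every vague limit $\mu$ of the law of $t\theta$ under $\mu_N$ satisfies

$$\int\frac y{y-ix}\,\mu(dx)=\frac y{y+\Gamma}\qquad(y>0).$$

So $\mu$ is the Cauchy law of width $\Gamma$, or $\delta_0$ if $\Gamma=0$. No mass is lost, and therefore $|\mathbb E\langle a^*a(t)\rangle|\to e^{-\Gamma}\ne0$. Again $U^t$ is not free.

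### B. Preparations for sufficiency

Let $T=\min(t,D)$ and assume that $\delta=1/(\gamma_mT)\to0$. By passing to subsequences, it suffices to treat two cases:

- *early times*, where $t/D$ has a finite limit;
- *late times*, where $t/D\to\infty$.

Since $\gamma_eD\to\infty$, Theorem 1 applies. With phase invariance and the moment bounds on $n_I$, it gives

$$\limsup\frac1D\,\mathbb E\,\#\{(j,k):j\ne k,\ |\theta_j-\theta_k|\le L/D\}\le CL. \tag{S16}$$

Parseval's identity and (S2), at $\eta=1/2l$, give

$$\sum_{u=1}^l\mathbb E|\langle\sigma_\alpha U^u\rangle|^2\le C\big[(l/D)^{4/3}+(l/D)^2\big]. \tag{S17}$$

We identify a function $f$ on the circle with the matrix having eigenvalues $f_j=f(\theta_j)$ in the eigenbasis of $U$. Even if $f$ is random,

$$\mathbb E\|f\|_1\le C\Big(\mathbb E\int\big(|f|^2+D^{-2}|f'|^2\big)\,d\theta\Big)^{1/2}. \tag{S18}$$

To see this, divide the circle into $D$ equal arcs. Then $\|f\|_1\le D^{-1}\sum_In_I\sup_I|f|$ and $\sup_I|f|^2\le CD\int_I(|f|^2+D^{-2}|f'|^2)$. Apply Cauchy–Schwarz and (S9).

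From now on $I,J$ run over a partition into $T$ equal arcs. Define

$$\|M\|_*=\sup\{|\langle hM\rangle|:\ |h|\le1,\ |h'|\le T\}.$$

We prove by induction on the length $r$ that

$$\mathbb E\|\mathcal W\|_*\to0\quad\text{for every word }\mathcal W. \tag{S19}$$

Taking $h=1$ then gives the theorem.

At late times, (S19) is equivalent to

$$D^{-1}\,\mathbb E\sum_j|\mathcal W_{jj}|\to0. \tag{S20}$$

One direction is immediate. For the other, consider the eigenvalues with no neighbour within $L/D$. Arbitrary phases at these points can be interpolated with $|h|\le1$ and $|h'|\le CD/L$. By (S16), the remaining eigenvalues are negligible as $L\to0$.

The prefactor $U^{m_0t}$ in (4) is therefore irrelevant. At late times this follows from (S20), and at early times it can be absorbed into $h$. The case $r=1$ follows from Theorem 1(ii).

### C. Integration by parts

Let $r\ge2$ and write $\mathcal W=AU^{m_1t}\mathcal W'$, with $A=A_1$. Fix $0<\epsilon\le1$. Let $\rho\ge0$ be a smooth even bump of fixed shape, with support $|\theta|\le\epsilon/T$ and mean one on the circle. Put $\rho_\theta=\rho(\cdot-\theta)$ and $\zeta_\theta=\langle\rho_\theta\mathcal W\rangle$. Convolving test functions with $\rho$ shows that

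$$\|\mathcal W\|_*\le\epsilon+\int|\zeta_\theta|\,\frac{d\theta}{2\pi}.$$

Define the random function

$$h=\int g(\zeta_\theta)\,\rho_\theta\,\frac{d\theta}{2\pi},\qquad g(\zeta)=\frac{\bar\zeta}{\sqrt{1+|\zeta|^2}} .$$

It satisfies $|h|\le1$ and $|h'|\le CT$. Moreover $\langle h\mathcal W\rangle=\int|\zeta_\theta|^2(1+|\zeta_\theta|^2)^{-1/2}\,d\theta/2\pi$. It thus suffices to show that $\mathbb E\langle h\mathcal W\rangle\to0$ for each $\epsilon$.

Fix an even $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi(0)=\int\phi=1$. Let $\omega=L/T$. Define the frequency filter

$$c(\theta)=\begin{cases}i(e^{i\theta}-1)\,\psi(\theta),\quad\psi(\theta)=\dfrac{2\pi}\omega\phi(\theta/\omega),&\text{early times, with }L\text{ large},\\[2mm]\phi(\theta/\omega),&\text{late times, with }L\text{ small}.\end{cases}$$

In both cases $c$ is bounded and supported in $|\theta|\le\omega$. Its Fourier coefficients obey $|\hat c(l)|\le C\omega(1+\omega|l|)^{-4}$, with $C$ independent of $L$. Put

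$$Z=\sum_l\hat c(l)X(l),\qquad\text{so that}\qquad Z_{jk}=c(\theta_k-\theta_j)X_{jk}.$$

By (S12),

$$\mathbb E\,\partial\langle hAZU^{m_1t}\mathcal W'\rangle=0. \tag{S21}$$

For a fixed function $f$, first-order perturbation theory gives

$$(\partial f)_{kj}=f^{[1]}_{kj}X_{kj},\qquad f^{[1]}_{kj}=\frac{i(f_k-f_j)}{e^{i(\theta_k-\theta_j)}-1},$$

with the value $f'(\theta_j)$ at coinciding points. For $f=h$ and $f=U^{m_it}$,

$$|f^{[1]}_{kj}|\le\frac{Ct}{1+T|\theta_k-\theta_j|}. \tag{S22}$$

We now estimate the terms of (S21) on the scale $t/T$. Constants may depend on the word, on $\epsilon$ and, unless stated otherwise, on $L$. The symbol $\sim$ relates eigenphases or arcs at distance at most $\omega$.

### D. Error terms

*1. The derivative acts on $g(\zeta_\theta)$.* The function $g$ is Lipschitz. We have $\|\rho_\theta\|^2_{\rm HS}\lesssim TD$. The divided difference of $\rho_\theta$ is $O(T^2)$, and vanishes unless one of its arguments lies in the support. Hence (S11) and (S22) give

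$$\mathbb E|\partial\zeta_\theta|^2\le Ct^2T/D^2 .$$

The other factor is $\langle ZQ_\theta\rangle$, with $Q_\theta=U^{m_1t}\mathcal W'\rho_\theta A$. Only the blocks $\chi_{J'}Q_\theta\chi_J$ with $J\sim J'$ enter. Put $\beta_{IJ}=\|\chi_IA\chi_J\|_{\rm HS}$. With $I$ running over the at most two arcs that meet the support of $\rho_\theta$,

$$\sum_{J\sim J'}\|\chi_{J'}Q_\theta\chi_J\|_{\rm HS}^2\le CT^2\sum_I\sum_{J\sim J'}\|\chi_{J'}\mathcal W'\chi_I\|^2_{\rm HS}\,\beta_{IJ}^2\le CT^2\sum_In_I\max_J\beta_{IJ}^2 .$$

The integral over $\theta$ is at most $CT(\sum_In_I^2)^{1/2}(\sum_{I,J}\beta_{IJ}^4)^{1/2}$. By (S10), its expectation is at most $CD^2\sqrt\delta$. So (S11) gives $\int\mathbb E|\langle ZQ_\theta\rangle|^2d\theta\le C\sqrt\delta/D$. By Cauchy–Schwarz, the whole term is at most

$$C\delta^{1/4}\,t\,T^{1/2}D^{-3/2}=o(t/T).$$

*2. The derivative acts on $Z$.* This term is bounded by $\mathbb E\|\mathbb E_X\partial Z\|_1$. For $l>0$,

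$$\mathbb E_X\,\partial X(l)=iU^{-l}\sum_{u=1}^{l-1}\big[\mathcal E(U^u)U^{-u}-U^u\mathcal E(U^{-u})\big]U^l .$$

For $l<0$ the same formula holds with the opposite sign and the sum over $l\le u\le-1$. Expand $\mathcal E$ in the basis $\sigma_\alpha$ and apply (S17) and (S18). This gives

$$\mathbb E\|\mathbb E_X\partial X(l)\|_1\le C\big[(|l|/D)^{2/3}+(|l|/D)^2\big].$$

Sum against $|\hat c(l)|$ and use $D\omega\ge L$. The term is at most

$$C(L^{-2/3}+L^{-2}), \tag{S23}$$

with $C$ independent of $L$.

*3. The derivative acts on a function $f$.* Here $f$ is one of the $U^{m_it}$, or is $h$ with its coefficients frozen. The term has the form $\mathbb E_X\langle ZM(\partial f)M'\rangle$, with $\|M\|,\|M'\|\le1$. By (S11), it equals

$$\frac1{D^2}\sum_\alpha\sum_{j,j',k,k'}c(\theta_{j'}-\theta_j)\,f^{[1]}_{k'k}\,\sigma^\alpha_{jk}\sigma^\alpha_{k'j'}\,M_{j'k'}M'_{kj}.$$

The rows and columns of $M$ and $M'$ have norm at most one. For $\alpha\ne0$, Cauchy–Schwarz therefore gives the bound

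$$\frac C{D^2}\Big(\sum_{j\sim j'}\sum_{k,k'}|f^{[1]}_{k'k}|^2|\sigma^\alpha_{jk}|^2|\sigma^\alpha_{j'k'}|^2\Big)^{1/2}\Big(\sum_{j\sim j'}1\Big)^{1/2}.$$

Group the indices into arcs. The squared kernel in (S22) is summable over arcs, so $2xy\le x^2+y^2$ bounds the first sum by $Ct^2\sum_{I,J}\|\chi_I\sigma_\alpha\chi_J\|^4_{\rm HS}$. The second sum has expectation $O(D^2/T)$. By (S10), the total has expectation $O(\sqrt\delta\,t/T)$.

What remains is the part with $\alpha=0$:

$$\frac1{D^2}\sum_{j,k}c(\theta_k-\theta_j)\,f^{[1]}_{kj}\,M_{kk}M'_{jj}. \tag{S24}$$

Unless $f$ is the factor $U^{m_1t}$ next to $Z$, the matrix $M$ is a word of length less than $r$. We show that (S24) then has expectation $o(t/T)$.

At late times, (S24) is at most $CtD^{-2}\sum_{j\sim k}|M_{kk}|$. The claim follows from (S20) for $M$, Cauchy–Schwarz and (S9).

At early times, (S24) equals $\langle\tilde hM\rangle$, where

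$$\tilde h(\theta)=\frac1D\sum_j\psi(\theta-\theta_j)\,(f_j-f(\theta))\,M'_{jj}.$$

Discard the indices $j$ in arcs with $n_I>\Lambda D/T$. By (S9), this costs $O(1/\Lambda)$ in expectation. What is left of $\tilde h$ is bounded by $C\Lambda$ and has derivative bounded by $C\Lambda T$. It contributes at most $C\Lambda\,\mathbb E\|M\|_*$, which tends to zero by induction. Now let $\Lambda\to\infty$.

### E. The main term

It remains to evaluate (S24) for $f=U^{m_1t}$, $M=1$ and $M'=\mathcal W'hA$. Note that $D^{-1}\sum_jf_jM'_{jj}=\langle h\mathcal W\rangle$.

*Late times.* The terms with $j=k$ give $(im_1t/D)\langle h\mathcal W\rangle$. By (S16), the others have expectation at most $(t/D)(CL+o(1))$, with $C$ independent of $L$. The bound (S23) is $o(t/D)$. Dividing (S21) by $t/D$, we find

$$\limsup\mathbb E\langle h\mathcal W\rangle\le CL .$$

Let $L\to0$.

*Early times.* For $m\in\{0,m_1\}$ put

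$$F_m(\theta)=\frac1D\sum_k\psi(\theta_k-\theta)\,e^{imt\theta_k}.$$

Then (S24) equals $D^{-1}\sum_j\big(f_jF_0(\theta_j)-F_{m_1}(\theta_j)\big)M'_{jj}$. It differs from $\langle h\mathcal W\rangle$ by at most $\|F_0-1\|_1+\|F_{m_1}\|_1$.

We estimate these norms by (S18), with constants independent of $L\ge1$. By phase invariance it suffices to take $\theta=0$. The counting bound in (S9) gives $D^{-1}F_m'(0)\lesssim1/L$. With $\hat\phi(u)=\int\phi(x)e^{iux}dx$, the mean of $F_m(0)$ is $\hat\phi(mt\omega)$. This equals $1$ for $m=0$ and is $O(1/L)$ for $m=m_1$.

If $t/D\to0$, the variance of $F_m(0)$ is

$$\sum_{l\ne0}|\hat\phi(\omega(l-mt))|^2\,\mathbb E|\langle U^l\rangle|^2,$$

which tends to zero by (S17).

If $t/D$ has a positive limit, $F_m(0)$ converges, with its moments, to a linear statistic of the sine process. The test function has squared $L^2$ norm $O(1/L)$. The variance of such a statistic is at most its Poisson value, hence $O(1/L)$.

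In both situations, (S18), (S21) and (S23) give

$$\limsup\mathbb E\langle h\mathcal W\rangle\le CL^{-1/2}.$$

Let $L\to\infty$. This completes the induction (S19) and the proof of Theorem 2. ∎
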